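# Realizable Discounting in Adam: Sharp Bounds on a Blackwell Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam discounts past squared gradients by a factor $\beta_2$. On finite sums satisfying a growth condition it converges when $\beta_2$ is close enough to 1, and can diverge otherwise. The location of the threshold has remained open. Following Denis's treatment of myopic discount factors in MDPs, we define a Blackwell threshold for $\beta_2$ and determine its distance from 1 up to absolute constants. With $n$ components and the usual normalization of the growth condition, this distance has order $n^{-1}$ under independent sampling and random reshuffling, and $n^{-3/2}$ under cyclic sampling. The latest sufficient condition for Adam was of order $n^{-5}$. Our bounds are also sharp in the growth constant, the dimension and the momentum. For independent sampling we cover every regime, including one in which the threshold no longer depends on $n$.

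## 1 Introduction

For how long must Adam [7] remember its squared gradients? Which features of a problem determine the answer? [8] showed that for a given $\beta_2$ there are problems on which Adam fails. [9, 12, 13] showed that once a class of finite sums is fixed, every sufficiently large $\beta_2$ succeeds. [13] give the sufficient condition $1-\beta_2=O((1-\beta_1^n)/n^5)$, do not claim that the power is tight, and leave its improvement open.

Reinforcement learning has a question of the same form. Denis [3] calls a discount factor *myopic* if it lies below the threshold in the definition of Blackwell optimality [1], and *realizable* otherwise. He studies the threshold through *distracting* problems, in which a small nearby reward competes with a large distant one. He locates the difficulty at *pivot states*, where the two nearly balance.

We carry this threshold and terminology over to Adam. We measure the error that discounting causes in each coordinate, identify the pivot coordinates at which it balances the true gradient, and build distracting problems out of them. The resulting upper and lower bounds match. They also show that the factor $1-\beta_1^n$ is unnecessary under independent sampling, and that under reshuffling it belongs in the denominator.

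## 2 Background

### 2.1 Finite Sums

Let $n\ge2$ and $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient and $f$ is bounded below. The class $\mathcal F(n,d,\kappa,\sigma)$ consists of the problems with
$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le\kappa^2\|\nabla f(x)\|^2+\sigma^2\qquad\text{for all }x.$$
This is the class of [12, 13], who work with the unnormalized sum and the constants $D_1=\kappa^2/n$ and $D_0=n\sigma^2$. Gradients need not be bounded.

### 2.2 Adam

Fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. Fix also $\epsilon\ge0$ and step sizes $\eta_t=\eta/\sqrt t$. Starting from $m_0=v_0=0$, Adam computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla f_{i_t}(x_t),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla f_{i_t}(x_t)^2,$$
$$x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t}+\epsilon}.$$
Operations are coordinatewise, with $0/0=0$. RMSprop is the case $\beta_1=0$. We consider three samplers:

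- **IID:** the indices $i_t$ are independent and uniform.
- **RR:** each epoch of $n$ steps uses a fresh uniform permutation.
- **CYC:** each epoch uses the order $1,\dots,n$.

### 2.3 Notation

Throughout,
$$\theta=1-\beta_2,\qquad K=\kappa^2\sqrt d,\qquad \varphi(v)=\frac1{\sqrt v+\epsilon}.$$
The weights at lag $k\ge0$ are $a_k=(1-\beta_1)\beta_1^k$ and $b_k=\theta\beta_2^k$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. The symbol $\asymp$ means equality up to such constants.

A *column* is a vector $g\in\mathbb R^n$. We write $\mu$ for its mean and $s$ for its root mean square. Coordinate $j$ has the column $g^j(x)=(\partial_jf_i(x))_{i\le n}$, whose mean is $\mu_j=\partial_jf(x)$.

## 3 Motivation for a Blackwell Threshold

In the chain of [3], an agent may collect a reward $r\ll1$ forever, or walk $H$ steps and then collect 1 forever. It walks only if its discount factor satisfies $\gamma^H\ge r$. Thus no discount factor suits every chain, but a few features of the chain determine which ones do.

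Now consider a variant of the example of [8]. One component has slope $n$ and the other $n-1$ have slope $-1$, so the mean slope is positive. With no momentum and almost no memory, Adam sees only signs and follows the frequent small slopes uphill. With a long memory all slopes are divided by nearly the same number, and the rare one prevails. The small slopes play the role of the distracting reward.

To find the threshold of a whole class, we must find the strongest distraction that the growth condition allows. It turns out to depend on the sampler, and to involve many coordinates at once.

## 4 Myopic $\beta_2$, Realizable $\beta_2$ and Drift

**Definition: Blackwell threshold.** Fix $n,d,\kappa,\beta_1,\epsilon$ and a sampler. Adam *converges* at $\theta$ if $\liminf_t\|\nabla f(x_t)\|=0$ almost surely, for every problem in $\mathcal F(n,d,\kappa,0)$, every $x_1$ and every $\eta>0$. Let $\theta^*$ be the supremum of the $\theta_0\le1-\beta_1$ such that Adam converges at all $\theta\in(0,\theta_0)$. We call $\beta_2^*=1-\theta^*$ the Blackwell threshold. Larger values of $\beta_2$ are *realizable* and smaller ones are *myopic*.

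Our negative results give a strong form of failure. We say Adam *diverges* at $\theta$ if $\mathcal F(n,d,\kappa,0)$ contains a problem with these properties:

- $f$ is convex, attains its minimum and is unbounded above;
- $\nabla f$ is a nonzero constant wherever $f$ is large;
- $\Pr(f(x_t)\to+\infty)$ tends to 1 as $f(x_1)\to\infty$.

**Definition: Drift.** Run the sampler from the infinite past. Under RR and CYC, place the present at a uniform position in its epoch. Given a column $g$, let $X_k$ be the entry sampled $k$ steps ago, and put
$$M=\sum_{k\ge0}a_kX_k,\qquad V=\sum_{k\ge0}b_kX_k^2,\qquad h(g)=\mathbb E[M\varphi(V)].$$
For IID sampling this is, up to sign, the Adam vector field of [5]. The drift of a problem is
$$\Psi(x)=\sum_j\mu_j\,h(g^j(x)).$$

**Lemma 1.** *Let $a>0$.*

*(a) If $\Psi\ge a(1+\|\nabla f\|)$ wherever $\|\nabla f\|>r$, then $\liminf_t\|\nabla f(x_t)\|\le r$ almost surely.*

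*(b) If $n\theta\le1$ and $\Psi\ge a\|\nabla f\|$ everywhere, then $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|=O(\log T/\sqrt T)$.*

*(c) If $\nabla f$ is bounded and $\Psi\le-a$ on $\{f\ge y_0\}$, then $\Pr(f(x_t)\to\infty)\to1$ as $f(x_1)\to\infty$.*

The constant in (b) depends on the problem, the initial point and the hyperparameters. All proofs are in the Appendix.

## 5 Difficulty in Selecting a Realizable $\beta_2$

Define the *bias level*
$$\lambda=\begin{cases}\theta\sqrt n&\text{IID},\\ (1-\beta_1^n)\,\theta\sqrt n&\text{RR},\\ (1-\beta_1^n)\,\theta n&\text{CYC}.\end{cases}$$
When the memory $1/\theta$ is long compared with an epoch, the single quantity $\lambda\sqrt K$ separates convergence from divergence.

**Theorem 2.** *Suppose $n\theta\le1/32$ and $\lambda\sqrt K\le c$. On every problem in $\mathcal F(n,d,\kappa,\sigma)$,*
$$\liminf_t\|\nabla f(x_t)\|\le C\lambda d^{1/4}\sigma\quad\text{almost surely}.$$
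*If $\sigma=\epsilon=0$, then also $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|=O(\log T/\sqrt T)$.*

**Theorem 3.** *Suppose $\kappa\ge2$, $n\ge C$, $n\theta\le c$ and $\lambda\sqrt K\ge C$. Then Adam diverges at $\theta$, for every $\epsilon\ge0$.*

Our main result combines these with an analysis of shorter memories.

**Theorem 4 (Blackwell Threshold).** *Suppose $\kappa\ge2$, $n\ge C$ and $K\ge C$. For every $\beta_1\in[0,1)$ and $\epsilon\ge0$,*
$$\theta^*\asymp\min\{1-\beta_1,\ \tau\},$$
*where $\tau$ is given below and $N=\min\{n,K^2\}$.*

| Sampler | Regime | $\tau$ |
|---|---|---|
| IID | $n\le K$ | $1/\sqrt{nK}$ |
| IID | $n>K$, $d=1$ | $1/K$ |
| IID | $n>K$, $d\ge2$ | $\log K\,/\,\big(N\log(eK^2/N)\big)$ |
| RR | $K\ge Cn$ | $1/\big((1-\beta_1^n)\sqrt{nK}\big)$ |
| CYC | all | $1/\big((1-\beta_1^n)\,n\sqrt K\big)$ |

The term $1-\beta_1$ only records our standing assumption $\beta_2\ge\beta_1$. In the normalization of [12, 13] the theorem reads as follows.

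**Corollary 5.** *For $n,D_1\ge C$, the values of $\tau$ under IID, RR and CYC are respectively*
$$\frac1{n\sqrt{D_1}\,d^{1/4}},\qquad\frac1{(1-\beta_1^n)\,n\sqrt{D_1}\,d^{1/4}},\qquad\frac1{(1-\beta_1^n)\,n^{3/2}\sqrt{D_1}\,d^{1/4}}.$$

### 5.1 Bias and Pivot Coordinates

Two estimates for a single column underlie these results.

**Proposition 6.** *Let $g\ne0$ and $n\theta\le1/32$.*

*(a) We have $1/(s+\epsilon)\le\mathbb E\varphi(V)\le C/s$ and*
$$|h(g)-\mu\,\mathbb E\varphi(V)|\le C\lambda\frac s{s+\epsilon}.$$

*(b) Under IID and RR there are numbers $\omega\asymp\lambda/\sqrt n$ and $\psi_{ii'}\asymp|\varphi'(s^2)|$ such that*
$$h(g)=\mu\,\mathbb E\varphi(V)-\omega\,\mathbb E\big[(g_i-g_{i'})^2(g_i+g_{i'})\psi_{ii'}\big].$$
*Here $(i,i')$ is a uniform pair of indices, required to be distinct under RR.*

*Under IID, part (b) and the bounds on $\mathbb E\varphi(V)$ need only $32\theta\max_ig_i^2\le s^2$ in place of $n\theta\le1/32$.*

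Discounting can therefore reverse a coordinate only if $|\mu|/s\le C\lambda$. We call a coordinate with $|\mu|/s\asymp\lambda$ a *pivot coordinate*. These do the most harm, because a stronger signal cannot be reversed and a weaker one contributes less to $f$. Our distracting problems have one large coordinate, which secures the growth condition, and $d-1$ small pivot coordinates. Adam normalizes away their small size, and this produces the factor $d^{1/4}$.

With a shorter memory, Adam can forget a rare gradient entirely. The next bound allows for this.

**Proposition 7.** *Under IID, let $\theta\le1/32$ and $\mu\ne0$. Put $p=\mu^2/s^2$ and $p'=\max\{p,1/n\}$.*

*(a) If $p\ge3200\,\theta$, then $\mu h(g)\ge\dfrac{\mu^2}{2(s+\epsilon)}$.*

*(b) In all cases, $\mu h(g)\ge-\sqrt p\,\big(5\theta^{1/4}+6\theta^{p'/(16\theta)}\big)\dfrac{s^2}{s+\epsilon}$.*

## 6 Discussion and Related Work

[8] introduced rare large gradients as an obstruction to the convergence of Adam. [9] proved that RMSprop converges under the growth condition when $1-\beta_2=O(n^{-3.5})$. [12, 13] are the closest works. They allow momentum, obtain the rate $\log T/\sqrt T$, and exhibit regions of convergence and divergence whose boundaries do not match. Theorems 2 to 4 close this gap up to constants. [2, 11] obtain rates by tuning $\beta_2$ to the number of iterations, which addresses a different question.

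[5] introduced the vector field that we use. [4] showed that asymmetric noise displaces Adam's limit on quadratics, and [6] quantify the corresponding error for RMSprop. Proposition 6 measures this effect uniformly over columns and for each sampler. Its proof uses exchangeable pairs [10]. Lemma 8(a) below is a stationary form of the logarithmic summation bound used in [2]. From [3] we take the formulation of the threshold and the terminology of distraction and pivots, but no theorem.

Our results have some limits. The constants are not optimized, and we omit Adam's bias correction. We do not determine the RR threshold when $K<Cn$, and we do not treat $\beta_1>\beta_2$. As with Blackwell's threshold, $\beta_2^*$ is the point above which every value succeeds, and we do not claim that every smaller value fails. Finally, our examples have a convex average but nonconvex components, so convexity of each $f_i$ might lower the threshold.

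## 7 References

[1] Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics 33, 719–726 (1962)

[2] Défossez, A., Bottou, L., Bach, F., Usunier, N.: A simple convergence proof of Adam and Adagrad. Transactions on Machine Learning Research (2022)

[3] Denis, N.: Issues concerning the realizability of Blackwell optimal policies in reinforcement learning. arXiv (2019)

[4] Dereich, S., Do, T., Jentzen, A., von Wurstemberger, P.: Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv (2025)

[5] Dereich, S., Jentzen, A.: Convergence rates for the Adam optimizer. arXiv:2407.21078 (2024)

[6] Dereich, S., Jentzen, A.: Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382 (2026)

[7] Kingma, D., Ba, J.: Adam: A method for stochastic optimization. In: ICLR (2015)

[8] Reddi, S., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: ICLR (2018)

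[9] Shi, N., Li, D., Hong, M., Sun, R.: RMSprop converges with proper hyper-parameter. In: ICLR (2021)

[10] Stein, C.: Approximate Computation of Expectations. Institute of Mathematical Statistics (1986)

[11] Wang, B., Fu, J., Zhang, H., Zheng, N., Chen, W.: Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. In: NeurIPS (2023)

[12] Zhang, Y., Chen, C., Shi, N., Sun, R., Luo, Z.-Q.: Adam can converge without any modification on update rules. In: NeurIPS (2022)

[13] Zhang, Y., Li, B., Chen, C., Luo, Z.-Q., Sun, R.: Adam converges without any modification on update rules. arXiv:2603.02092 (2026)

## 8 Appendix

### A Comment on the Discounted Second Moment

Since $\beta_1\le\beta_2$,
$$\sum_ka_k\beta_2^{-k/2}\le\frac{1-\beta_1}{1-\sqrt{\beta_1}}\le2.\tag{1}$$
As $|X_k|\le\sqrt{V/b_k}$, we get $|M|\varphi(V)\le2/\sqrt\theta$. The same bound holds for each coordinate of $m_t/(\sqrt{v_t}+\epsilon)$.

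Under IID, write $W_k=V-b_kX_k^2$. Deleting $X_k$ and moving the older samples forward one step gives a copy $\tilde V$ of $V$, independent of $X_k$, with
$$\beta_2\tilde V\le W_k\le\tilde V.\tag{2}$$
For a uniform entry $X$ of $g$, let $q(u)=\mathbb E\min\{1,X^2/u^2\}$.

**Lemma 8.** *Under IID, let $g\ne0$ and $\theta\le1/32$.*

*(a) $\mathbb E[X_k^2/V]\le2\beta_2^{-k}$.*

*(b) Suppose $q(u)\ge32\theta$. Let $F>0$ be such that $\sqrt vF(v)$ is nonincreasing and $v^2F(v)$ is nondecreasing. Then*
$$\mathbb EF(V)\le2\,\mathbb E[F(V);\,V>\theta u^2].$$

*Proof.* (a) Write $V=\beta_2V^-+\theta X_0^2$, where $V^-$ has the law of $V$. Then $\theta X_0^2/V\le\log\frac V{\beta_2V^-}$. The lag of the latest nonzero sample is geometric, so $\log V$ is integrable. Taking expectations gives $\mathbb E[X_0^2/V]\le\theta^{-1}\log(1/\beta_2)\le2$. For general $k$, note that $V$ is at least $\beta_2^k$ times the corresponding sum started at lag $k$.

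(b) We have $\Pr(X\ne0)\ge32\theta$ and $(1-32\theta)\beta_2^{-2}<1$. Hence $\mathbb EV^{-2}$ is finite, and so is $\mathbb EF(V)$. The hypotheses on $F$ and the bound $\beta_2^{-2}\le1+3\theta$ give
$$F(\beta_2v+\theta X^2)\le(1+3\theta)F(v)\,(1+\theta X^2/v)^{-1/2}.$$
Also $(1+z)^{-1/2}\le1-\frac14\min\{1,z\}$ for $z\ge0$. The expectation over $X$ is therefore at most $(1-5\theta)F(v)$ when $v\le\theta u^2$, and at most $(1+3\theta)F(v)$ always. Stationarity gives
$$5\,\mathbb E[F(V);V\le\theta u^2]\le3\,\mathbb E[F(V);V>\theta u^2].\qquad\blacksquare$$

### Proof of Lemma 1

In this proof $C'$ may depend on the problem and the hyperparameters, but not on $t$ or on the block length $\ell$. Adam's normalized steps are bounded, so
$$\|x_{t'}-x_t\|\le C'|t'-t|\,\eta_t\quad\text{for all }t,t'\ge1.$$
For $t'<t$ this uses $\sum_{r=t'}^{t-1}r^{-1/2}\le3(t-t')/\sqrt t$. It follows that $\|\nabla f(x_t)\|\le C'\sqrt t$. Only this last constant depends on $x_1$, and it does not when $\nabla f$ is bounded.

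**Freezing the column.** Let $t\equiv1\pmod n$, let $\ell$ be a multiple of $n$, and write $\mathbb E_t$ for expectation given $i_1,\dots,i_{t-1}$. Fix a coordinate $j$ with $\mu_j\neq0$. Let $g=g^j(x_t)$ and $G=\max_i|g_i|$.

For $0\le k<\ell$, form $M_k,V_k$ from $g$ using the indices $i_{t+k},\dots,i_t$, preceded by an independent infinite past of complete epochs. The average of $\mathbb E_t[M_k\varphi(V_k)]$ over $k<\ell$ is $h(g)$.

At lag $r$, the actual gradient sample (taken as zero before time 1) differs from the frozen one by at most $C'(\ell+r)\eta_t+2G\mathbf 1\{r>k\}$. The triangle inequalities in weighted $\ell^1$ and $\ell^2$ give
$$|m_{t+k,j}-M_k|+\big|\sqrt{v_{t+k,j}}-\sqrt{V_k}\big|\le C'(\ell\eta_t+\beta_2^{k/2}G).$$
Let $u=m_{t+k,j}/(\sqrt{v_{t+k,j}}+\epsilon)$. Then
$$u-M_k\varphi(V_k)=\varphi(V_k)\big(m_{t+k,j}-M_k+u(\sqrt{V_k}-\sqrt{v_{t+k,j}})\big).$$

Let $L$ be the lag of the latest occurrence of a fixed index attaining $G$, and put $Z=\beta_2^{-L/2}$. Then $\varphi(V_k)\le Z/(\sqrt\theta G)$. Under RR and CYC we have $L<2n$. Under IID, $L$ is geometric with parameter $1/n$. Since $|\mu_j|\le G$,
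$$|\mu_j|\,|u-M_k\varphi(V_k)|\le C'\min\big\{|\mu_j|,\ (\ell\eta_t+\beta_2^{k/2}|\mu_j|)Z\big\}.\tag{3}$$

**One block.** Define
$$\Delta_t=\big|\mathbb E_t[f(x_{t+\ell})-f(x_t)]+\ell\eta_t\Psi(x_t)\big|.$$
Linearizing $f$ at $x_t$ costs $C'\ell^2\eta_t^2$. Replacing each $\eta_{t+k}$ by $\eta_t$ costs $C'\ell^2\eta_t\|\nabla f(x_t)\|/t\le C'\ell^2\eta_t^2$. The rest of $\Delta_t$ is at most $\eta_t$ times the sum over $j$ and $k$ of the expectations of (3).

Now $\mathbb E\min\{1,yZ\}\to0$ as $y\to0$. For any $\delta>0$ we can therefore fix a large $\ell$ such that, for all large $t$,
$$\Delta_t\le\delta\ell\eta_t(1+\|\nabla f(x_t)\|).\tag{4}$$
If $n\theta\le1$, then $1-1/n<\sqrt{\beta_2}$ and $\mathbb EZ<\infty$. In that case, for all $\ell$ and $t$ as above,
$$\Delta_t\le C'\eta_t(\|\nabla f(x_t)\|+\ell^2\eta_t).\tag{5}$$

**Conclusion.** Take $t_0\equiv1\pmod n$. Write $t_k=t_0+k\ell$, $Y_k=f(x_{t_k})$ and $E_k=\ell\sum_{k'<k}\eta_{t_{k'}}$, so that $E_k\to\infty$.

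(a) Use (4) with $\delta=a/2$ and any large $t_0$. The process $Y_k+aE_k/2$, stopped when $\|\nabla f(x_{t_k})\|\le r$, is a supermartingale bounded below. It converges, so it stops almost surely. Since $t_0$ can be arbitrarily large, the claim follows.

(b) In (5), fix $\ell$ with $a\ell\ge2C'$. Summing over blocks gives $\sum_{t_k\le T}\eta_{t_k}\mathbb E\|\nabla f(x_{t_k})\|=O(\log T)$. The sum of these step sizes has order $\sqrt T$.

(c) By (4), for suitable $\ell$ and large $t_0$, the conditional mean of $Y_{k+1}-Y_k$ is at least $a\ell\eta_{t_k}/2$ while $Y_k\ge y_0$. Also $|Y_{k+1}-Y_k|\le C'\ell\eta_{t_k}$. Enlarge $t_0$ and use $e^{-z}\le1-z+z^2$ for $|z|\le1$. Then $\exp(-Y_k+aE_k/4)$, stopped when $Y_k<y_0$, is a supermartingale.

It stops with probability at most $\mathbb Ee^{y_0-Y_0}$. This tends to 0 as $f(x_1)\to\infty$, because $|Y_0-f(x_1)|$ is bounded independently of $x_1$. If it never stops, its convergence forces $Y_k\to\infty$, and hence $f(x_t)\to\infty$. $\blacksquare$

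### Proof of Theorem 2

Suppose that every nonzero column satisfies
$$\mu h(g)\ge\frac{\mu^2/2-Hs^2}{s+\epsilon}.\tag{6}$$
Let $S^2=\sum_js_j^2$, so that $S^2\le\kappa^2\|\nabla f\|^2+\sigma^2$. We have $s_j\le S$ and
$$\sum_j\frac{s_j^2}{s_j+\epsilon}\le\frac S{S+\epsilon}\sum_js_j\le\frac{\sqrt d\,S^2}{S+\epsilon}.$$
If $HK\le1/4$, summing (6) therefore gives
$$\Psi\ge\frac{\|\nabla f\|^2/4-H\sqrt d\,\sigma^2}{S+\epsilon}.\tag{7}$$

Take any $r>0$ with $r^2\ge8H\sqrt d\,\sigma^2$. Wherever $\|\nabla f\|>r$,
$$\Psi\ge\frac{\|\nabla f\|^2}{8(\kappa\|\nabla f\|+\sigma+\epsilon)},$$
so Lemma 1(a) applies. If $\sigma=\epsilon=0$, then $\Psi\ge\|\nabla f\|/(4\kappa)$ everywhere, as Lemma 1(b) requires.

Finally, Proposition 6(a) gives $\mu h\ge(\mu^2-C\lambda|\mu|s)/(s+\epsilon)$. This implies (6) with $H=C\lambda^2$. $\blacksquare$

### Proof of Theorem 3

A *pattern* is a Lipschitz, 1-periodic function $\xi$ with $\int_0^1\xi=0$, such that every column $\xi_y=(\xi(y+i/n))_{i\le n}$ has mean zero and root mean square at most 1. Adding a scalar to a column adds it to each entry.

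**Lemma 9.** *Let $\kappa\ge2$ and $\nu\ge0$, and let $\xi,\xi'$ be patterns. Suppose that for some $\epsilon_0>0$, all $\epsilon\le\epsilon_0$ and all $y$,*
$$h(4/\kappa+\xi_y)\le h_1,\qquad h(\nu+\xi'_y)\le h_2.$$
*If $4h_1/\kappa+(d-1)\nu h_2/\sqrt d<0$, then Adam diverges for every $\epsilon\ge0$.*

*Proof.* Give coordinate 1 the pattern $\xi$, amplitude $A_1=A$ and mean $\mu_1=4A/\kappa$. Give each other coordinate the pattern $\xi'$, amplitude $A_j=A/\sqrt d$ and mean $\mu_j=A_j\nu$. Multiplying a column by $A_j$ has the same effect on $h$ as dividing $\epsilon$ by $A_j$. Choose $A$ so large that $\epsilon/A_j\le\epsilon_0$ for all $j$. With $\boldsymbol\mu=(\mu_j)_j$,
$$\Big(\sum_jA_j^2\Big)^{1/2}\le\sqrt2A\le\kappa\|\boldsymbol\mu\|/2.$$

Let $P_j$ be an antiderivative of the pattern of coordinate $j$. It is periodic, and $\sum_iP_j(y+i/n)$ is constant in $y$. Normalize this constant to zero. The functions $N_i(x)=\sum_jA_jP_j(x_j+i/n)$ are then bounded and sum to zero.

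Put $z=\langle\boldsymbol\mu,x\rangle/\|\boldsymbol\mu\|$. Let $\rho(z)$ equal $-1/2$ for $z\le-1$, $z+z^2/2$ on $[-1,0]$, and $z$ for $z\ge0$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 for $z\le0$ and 1 for $z\ge z_0$. For large $z_0$ we can arrange $|\chi'|\sup_{i,x}|N_i(x)|\le\|\boldsymbol\mu\|/2$. Define
$$f_i(x)=\|\boldsymbol\mu\|\rho(z)+\chi(z)N_i(x).$$
The gradients are bounded and Lipschitz. The average $f=\|\boldsymbol\mu\|\rho(z)$ is convex and attains its minimum.

For $z\le0$ all components have the same gradient. For $z>0$ we have $\nabla f=\boldsymbol\mu$ and
$$\frac1n\sum_i\|\nabla f_i\|^2\le\Big(1+\frac{(\kappa+1)^2}4\Big)\|\boldsymbol\mu\|^2\le\kappa^2\|\boldsymbol\mu\|^2.$$
So the problem lies in $\mathcal F(n,d,\kappa,0)$. For $z\ge z_0$,
$$\Psi\le A\big(4h_1/\kappa+(d-1)\nu h_2/\sqrt d\big)<0,$$
and Lemma 1(c) applies. $\blacksquare$

Say that a pattern has *strength* $\lambda'\le1$ if
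$$h(\nu+\xi_y)\le C\nu-c\lambda'\qquad\text{for all }y,\ \nu\in[0,2],\ \epsilon\le1.\tag{8}$$
Use such a pattern in both roles in Lemma 9, with $\nu$ a small absolute multiple of $\lambda'$. The expression in the lemma is then at most
$$\frac4\kappa\Big(\frac C\kappa-c\lambda'\Big)-c\,\frac{d-1}{\sqrt d}\,\lambda'^2.$$
If $\lambda'\sqrt K\ge C$, this is negative. For $d=1$ the first term is negative, and for $d\ge2$ the last term dominates. Thus
$$\text{a pattern of strength }\lambda'\ge C/\sqrt K\text{ makes Adam diverge.}\tag{9}$$
It remains to construct patterns of strength $\lambda$.

**IID and RR.** Let $p\le1/8$ be a positive multiple of $1/n$, and let
$$w(y)=\max\{0,\,1-\operatorname{dist}(y,\mathbb Z)/p\}.$$
Its integral over a period is $p$. Its average on every grid $\{y+i/n\}$ is also $p$, since the tent is a normalized convolution of two intervals of length $p$. At most $2pn$ grid values are nonzero, and at least $pn$ are at least $1/2$. Hence $\xi=(w-p)/\sqrt p$ is a pattern, which we call the *tent of density $p$*.

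For $\nu\in[0,2]$, the column $g=\nu+\xi_y$ has $1/8\le s^2\le5$ and $\max_ig_i^2\le4/p$. Proposition 6(b) applies if $n\theta\le1/32$, and under IID also if $\theta\le p/1024$. For $\epsilon\le1$ it gives $\psi_{ii'}\asymp1$. Writing $w_i=w(y+i/n)$,
$$(g_i-g_{i'})^2(g_i+g_{i'})\ge p^{-3/2}(w_i-w_{i'})^2(w_i+w_{i'}-2p).$$
The right side is always at least $-8p^{3/2}$. It is at least $p^{-3/2}/16$ when $w_i\ge1/2$ and $w_{i'}=0$, which has probability at least $p/2$.

So for $p$ at most an absolute constant $p_0$, we have $h(g)\le C\nu-c\omega/\sqrt p$. Taking $p=1/n$ gives strength $\lambda$. We also record that
$$\text{under IID, a tent with }1024\,\theta\le p\le p_0\text{ has strength }\theta/\sqrt p.\tag{10}$$

**CYC.** Let $\iota=\sqrt{-1}$ and define
$$\hat a_r=\frac{1-\beta_1}{1-\beta_1e^{-2\pi\iota r/n}},\qquad\hat b_r=\frac{\theta}{1-\beta_2e^{-2\pi\iota r/n}}.$$
Take $\xi(y)=\cos2\pi y+\cos(4\pi y+\alpha)$ with $\alpha=\arg(\hat a_1\overline{\hat b_1})$. For $n\ge7$ this is a pattern, and $g=\nu+\xi_y$ has $s^2=1+\nu^2$. With $z=2\pi y$,
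$$\xi^2=1+\cos(z+\alpha)+\tfrac12\cos2z+\cos(3z+\alpha)+\tfrac12\cos(4z+2\alpha).$$
By orthogonality on the grid,
$$\operatorname{Cov}(M,V)\ge\tfrac12|\hat a_1\hat b_1|-\tfrac14|\hat a_2\hat b_2|-C\nu.$$
Here $|\hat a_2|\le|\hat a_1|$ and $|\hat b_2|\le|\hat b_1|$. Moreover,
$$|\hat a_1|\ge\frac{1-\beta_1}{1-\beta_1+2\pi/n}\ge c(1-\beta_1^n),$$
and likewise $|\hat b_1|\ge cn\theta$. So $\operatorname{Cov}(M,V)\ge c\lambda-C\nu$.

Expand $\varphi$ around $s^2$, using the bounds (11) and (12) from the proof of Proposition 6. For $\epsilon\le1$,
$$h(g)\le C\nu-|\varphi'(s^2)|\operatorname{Cov}(M,V)+C(1-\beta_1^n)(n\theta)^2\le C\nu-c\lambda+C\lambda n\theta.$$
For $n\theta\le c$ this is (8) with $\lambda'=\lambda$. $\blacksquare$

### Proof of Theorem 4

In each regime we prove convergence at all admissible $\theta\le c\tau$, and divergence at some $\theta\le C\tau$. If the latter value is at least $1-\beta_1$, the upper bound on $\theta^*$ is trivial. So we may assume that it is admissible.

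**RR and CYC.** Let $C_0$ be the constant in the hypothesis on $\lambda\sqrt K$ in Theorem 3. Suppose $\lambda\sqrt K\le C_0$. Since $\beta_1\le\beta_2$,
$$n\theta(1-e^{-n\theta})\le n\theta(1-\beta_1^n).$$
The right side is at most $C_0\sqrt{n/K}$ under RR and $C_0/\sqrt K$ under CYC. The assumptions on $K$ therefore make $n\theta$ small enough for Theorems 2 and 3. As $\lambda\sqrt K=\theta/\tau$, these theorems give both bounds.

**IID with $n\le K$ or $d=1$.** For $n\le K$, convergence follows from Theorem 2. For $d=1$ and $\theta\le1/(3200K)$, every nonzero column of the problem has $\mu^2/s^2\ge1/K\ge3200\,\theta$. Proposition 7(a) and Lemma 1(a) then give convergence.

For divergence, let $p$ be the least multiple of $1/n$ that is at least $C_1/K$. Take $\theta=C\sqrt{p/K}$, with $C$ as in (9). A large absolute $C_1$ ensures $\theta\le p/1024$, and large $n,K$ ensure $p\le p_0$. Adam diverges by (9) and (10). Finally $p\asymp1/\min\{n,K\}$, so $\theta\asymp\tau$.

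**IID with $n>K$ and $d\ge2$: convergence.** Let $\theta\le c'\tau$, with $c'$ to be chosen small. Since $\lambda\sqrt K\le n\theta$, Theorem 2 covers $n\theta\le c$. Assume therefore that $1/n\le C\theta$.

A column with $p\ge3200\,\theta$ satisfies (6) with $H=0$. A column with $\mu=0$ does so trivially. For any other column we have $p'\le C\theta$ and $\mu^2=ps^2\le C\sqrt p\,\theta^{1/4}s^2$. Proposition 7(b) then gives (6) with
$$H=C\sup_{p'\ge1/n}\sqrt{p'}\,e^{-p'/\zeta}\le C\sqrt\zeta\,e^{-1/(2n\zeta)},\qquad\zeta=\frac{C\theta}{\log(1/\theta)}.$$
Since $\theta\le(\log K)/K\le K^{-1/2}$,
$$\zeta\le\frac{c''}{N\log(eK^2/N)},\qquad c''=Cc'\le1.$$
If $n\ge K^2$, then $\sqrt\zeta\le\sqrt{c''}/K$. If $n<K^2$, then $\sqrt\zeta\le\sqrt{c''/n}$ and $e^{-1/(2n\zeta)}\le\sqrt n/K$. In both cases $HK\le C\sqrt{c''}\le1/4$ for small $c'$. Convergence follows from (7) and Lemma 1(a).

**IID with $n>K$ and $d\ge2$: divergence.** Let $p$ be the least multiple of $1/n$ that is at least $C_2/K^2$, where $C_2\ge e$ is a large absolute constant. Set
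$$\theta=\frac{96\,p\log(1/p)}{\log(pK^2)}.$$
We have $p\asymp1/N$, $\log(1/p)\le2\log K$ and $\log(pK^2)\ge\frac12\log(eK^2/N)$. Hence $\theta\le C\tau$, which is small for large $K$. Also $p\le2/K$ for large $K$. This gives $pK^2\le p^{-2}$, and so $\theta\ge p$.

For coordinates $j\ge2$ use the tent of density $p$ with $\nu=\sqrt p/2$. Up to scale, the column is $g_i=w_i-p/2$, and we may take $\epsilon\le p$. Its entries lie in $[-1,1]$, and a fraction at least $1-2p$ of them equal $-p/2$.

Split $M=M^+-M^-$ according to the positive and negative parts of the samples. By (1),
$$\mathbb E[M^+\varphi(V)]\le\sum_k\frac{2p\,a_k}{\sqrt{b_k}}\le\frac{4p}{\sqrt\theta}\le4\sqrt p.$$
Let $\ell=\lceil2\theta^{-1}\log(1/p)\rceil\le3\theta^{-1}\log(1/p)$, so that $\beta_1^\ell\le\beta_2^\ell\le p^2$. If the latest $\ell$ samples all equal $-p/2$, then $M^-\ge p/4$ and $\sqrt V+\epsilon\le3p$. Therefore
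$$\mathbb E[M^-\varphi(V)]\ge\tfrac1{12}e^{-4p\ell}\ge\tfrac1{12}(pK^2)^{-1/8}.$$
Since $(pK^2)^{-1/8}\ge p^{1/4}$ and $p$ is small, we may take $h_2=-\frac1{24}(pK^2)^{-1/8}$.

For coordinate 1 use a tent with density in $[p_0/2,p_0]$. By (10), we may take $h_1=C/\kappa$. The expression in Lemma 9 is at most
$$\kappa^{-2}\big(C-c(pK^2)^{3/8}\big),$$
where $c$ and $C$ do not depend on $C_2$. It is negative for large $C_2$. $\blacksquare$

### Proof of Corollary 5

Substitute $K=nD_1\sqrt d\ge Cn$ in Theorem 4. $\blacksquare$

### Proof of Proposition 6

For every sampler $\mathbb EM=\mu$ and $\mathbb EV=s^2$. Jensen's inequality gives $\mathbb E\varphi(V)\ge1/(s+\epsilon)$. The function
$$|\varphi'(v)|=\frac1{2\sqrt v(\sqrt v+\epsilon)^2}$$
is convex and satisfies the conditions on $F$ in Lemma 8(b).

**IID.** Assume $32\theta\max_ig_i^2\le s^2$. This follows from $n\theta\le1/32$, because $\max_ig_i^2\le ns^2$. With $u^2=s^2/(32\theta)$ we have $q(u)=32\theta$, so Lemma 8(b) gives $\mathbb EF(V)\le2F(s^2/32)$. Taking $F(v)=v^{-1/2}$ and then $F=|\varphi'|$,
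$$\mathbb E\varphi(V)\le C/s,\qquad\mathbb E|\varphi'(V)|\le C|\varphi'(s^2)|.$$

Replace $X_k$ by an independent copy $X'$, changing $V$ to $V'$. By exchangeability,
$$\mathbb E[(X_k-\mu)\varphi(V)]=\tfrac12\mathbb E[(X_k-X')(\varphi(V)-\varphi(V'))]=-\tfrac12b_k\,\mathbb E[(X_k-X')^2(X_k+X')\psi],$$
where $\psi$ is the value of $|\varphi'|$ at a point between $V$ and $V'$. This point lies in $[W_k,W_k+s^2]$.

Condition on the two sampled indices. The mean of $\psi$ is at most $C|\varphi'(s^2)|$ by (2), and at least $|\varphi'(2s^2)|$ by Jensen's inequality. Summing with weights $a_k$ proves (b), with
$$\omega=\tfrac12\sum_ka_kb_k=\frac{\theta(1-\beta_1)}{2(1-\beta_1\beta_2)}\in[\theta/4,\theta/2].$$

**A bound for epochs.** Whatever the order within each epoch,
$$|V-s^2|\le4n\theta s^2.\tag{11}$$
Indeed, the current epoch contributes at most $2n\theta s^2$ in absolute value to $\sum_kb_k(X_k^2-s^2)$. Over an earlier epoch with smallest lag $k$, the terms $X_r^2-s^2$ sum to zero. That epoch therefore contributes at most $2ns^2b_k(1-\beta_2^n)$, and these bounds sum to at most $2n\theta s^2$. In particular $V\asymp s^2$ and $\mathbb E\varphi(V)\le C/s$ under RR and CYC.

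**RR.** Condition on the present being position $\ell$ of its epoch. Give the remaining positions of that epoch negative lags, with $a_k=b_k=0$. Write $k\sim r$ for ordered pairs of lags in the same epoch. Then
$$M-\mu=\frac1{2n}\sum_{k\sim r}(a_k-a_r)(X_k-X_r).$$
Swapping positions $k$ and $r$ preserves the law and decreases $V$ by $(b_k-b_r)(X_k^2-X_r^2)$. Hence
$$\mathbb E[(M-\mu)\varphi(V)]=-\sum_{k\sim r}\frac{(a_k-a_r)(b_k-b_r)}{4n}\,\mathbb E[(X_k-X_r)^2(X_k+X_r)\psi],$$
where $\psi\asymp|\varphi'(s^2)|$ by (11). The coefficients in the sum are nonnegative. We estimate their total.

- Pairs with exactly one negative lag contribute $\frac{n-\ell}{2n}\sum_{k=0}^{\ell-1}a_kb_k\asymp\frac{n-\ell}n\,\theta(1-\beta_1^\ell)$.
- Pairs of nonnegative lags contribute at most $\theta(1-\beta_1^n)/2$, because $a_k-a_r\le(1-\beta_1^n)a_k$ for $k<r$ in one epoch.

By concavity, $\frac\ell n(1-\beta_1^n)\le1-\beta_1^\ell\le1-\beta_1^n$. Averaging over $\ell$ gives a total $\omega\asymp\theta(1-\beta_1^n)$, which proves (b).

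For IID and RR, part (a) now follows from (b) and $\frac1n\sum_i|g_i|^3\le\sqrt n\,s^3$.

**CYC.** As a function of the current position, $M$ is a circular convolution of $g$ with Fourier multipliers $\hat a_r$. For $r\not\equiv0\pmod n$,
$$|1-\beta_1e^{-2\pi\iota r/n}|\ge\tfrac12|1-e^{-2\pi\iota r/n}|\ge2/n.$$
So $|\hat a_r|\le\min\{1,n(1-\beta_1)\}\le2(1-\beta_1^n)$, and Parseval's identity gives
$$\mathbb E|M-\mu|\le2(1-\beta_1^n)s.\tag{12}$$
By (11) and (12),
$$|h-\mu\,\mathbb E\varphi(V)|=\big|\mathbb E[(M-\mu)(\varphi(V)-\varphi(s^2))]\big|\le C\lambda s^3|\varphi'(s^2)|\le\frac{C\lambda s}{s+\epsilon}.\qquad\blacksquare$$

### Proof of Proposition 7

Since $h$ is odd, assume $\mu>0$. Fix $k$ and write $X=X_k$, $W=W_k$ and $U=\sqrt{W/\theta}$. From $\sqrt W\le\sqrt V\le\sqrt W+\sqrt\theta|X|$ we get
$$1-\min\{1,|X|/U\}\le\varphi(V)/\varphi(W)\le1.$$
As $X$ is independent of $W$,
$$\mathbb E[X\varphi(V)\mid W]\ge\varphi(W)\big(\mu-J(U)\big),\qquad J(u)=\mathbb E\big[X^+\min\{1,X^+/u\}\big].\tag{13}$$

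**(a)** By Cauchy–Schwarz, $\Pr(X\ne0)\ge p\ge32\theta$. By continuity there is a $u$ with $q(u)=32\theta$. Put $\bar s^2=\mathbb E\min\{X^2,u^2\}=32\theta u^2$, so that $\bar s\le s$. Splitting at $|X|=u$ and using $\Pr(|X|>u)\le32\theta$,
$$J(U)\le s\sqrt{32\theta}+\bar s^2/U.$$
Apply (2) and Lemma 8(b) with $F(v)=\varphi(v)/\sqrt v$. This gives
$$\mathbb EF(W)\le2\,\mathbb EF(\tilde V)\le\frac{4\,\mathbb E\varphi(\tilde V)}{\sqrt\theta\,u}\le\frac{4\,\mathbb E\varphi(W)}{\sqrt\theta\,u},$$
and the same lemma shows that $\mathbb E\varphi(W)$ is finite. Since $\bar s^2/u=\bar s\sqrt{32\theta}$, inequality (13) yields
$$\mathbb E[X\varphi(V)]\ge\big(\mu-5s\sqrt{32\theta}\big)\mathbb E\varphi(W)\ge\frac\mu{2(s+\epsilon)}.$$
Summing with weights $a_k$ proves (a).

**(b)** Let $G$ be the largest positive entry of $g$ with $\mathbb E[X;X\ge G]\ge\mu$. It exists because $\mathbb EX^+\ge\mu$. Then $\mathbb E[X;X>G]<\mu$. Also $\Pr(X\ge G)\ge p'$, by Cauchy–Schwarz and because $G$ is an entry. Let $\mathcal E=\{W<\theta^{3/2}G^2\}$.

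Outside $\mathcal E$ we have $\theta^{-1/4}U\ge G$. Splitting at that level gives $J(U)\le\mu+\theta^{-1/4}Uq(U)$. By (13),
$$\mathbb E[X\varphi(V);\mathcal E^c]\ge-\theta^{-3/4}\,\mathbb E\Big[q(U)\frac{\sqrt W}{\sqrt W+\epsilon}\Big].\tag{14}$$
By (2) and Lemma 8(a),
$$\mathbb Eq(U)\le2\theta\,\mathbb E\frac{X^2}{\beta_2\tilde V+\theta X^2}\le4\theta.$$
So the event $W\le s^2$ contributes at most $4\theta s/(s+\epsilon)$ to the expectation on the right of (14). The event $W>s^2$ contributes at most $\theta s/(s+\epsilon)$, since $q(U)\le\theta s^2/W$. Thus
$$\mathbb E[X\varphi(V);\mathcal E^c]\ge-5\theta^{1/4}\frac s{s+\epsilon}.$$

The event $\mathcal E$ requires $X_r<G$ at every lag $r\ne k$ with $\beta_2^r\ge\sqrt\theta$. There are at least $\log(1/\theta)/(8\theta)$ such lags, so $\Pr(\mathcal E)\le\theta^{p'/(8\theta)}$. By Lemma 8(a),
$$\mathbb E[X^2\varphi(V)^2]\le\min\{2\beta_2^{-k},\,s^2/\epsilon^2\}\le\frac{8\beta_2^{-k}s^2}{(s+\epsilon)^2}.$$
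Cauchy–Schwarz now gives
$$\mathbb E[X\varphi(V);\mathcal E]\ge-3\beta_2^{-k/2}\,\theta^{p'/(16\theta)}\frac s{s+\epsilon}.$$
Add the two bounds, sum with weights $a_k$ using (1), and multiply by $\mu=\sqrt p\,s$. $\blacksquare$
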